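# Term-by-Term Estimation in Redundant Dictionaries: Adaptivity and the Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators that apply fixed scalar functions to $M$ linear measurements of a signal in Gaussian white noise and recombine the results linearly. They include shrinkage in arbitrary frames and neural networks with one hidden layer. In an orthonormal wavelet basis such rules are known not to be rate adaptive. We determine how well they can adapt over Sobolev ellipsoids when the dictionary and the scalar functions are both free. The lower bounds concern estimators that have polynomially bounded risk and also adapt to a smoother class.

Let $N=n^{1/(1+2\alpha)}$, where $\alpha$ is the smoothness. For $N\le M\le n$ the best rate is $(\ell/n)^{2\alpha/(1+2\alpha)}$, where $\ell=\log n/\log(MN^{-1}\log n)$. Thus $n$ terms give the exact minimax rate for all $\alpha$, although ordinary shrinkage pays the full logarithm in every tight frame.

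We then find the exact constant. Suppose that $M=N^{1+\rho}$ and that the estimator must be rate optimal for every radius and every smoothness at least $\alpha$. Pinsker's constant is attainable if $\rho>1$. If $0<\rho<1$, the best constant is Pinsker's multiplied by
$$\Big[\Big(1+\frac1\alpha\Big)\Big(\frac{\pi}{\arcsin\rho}-1\Big)\Big]^{2\alpha/(1+2\alpha)},$$
and it is attained by imitating block thresholding with thresholding constant $\pi/\arcsin\rho$. In a wavelet basis with enough vanishing moments, locally adaptive estimators come arbitrarily close to these constants.

**Keywords:** Adaptivity; Block thresholding; Frames; Pinsker constant; Separable rules; Shallow networks.

## 1 Introduction

Suppose that we observe
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad 0\le x\le 1,\tag{1}$$
where $W$ is Brownian motion and $f\in L_2[0,1]$ is unknown. The global risk of an estimator is
$$R(\hat f,f)=E\|\hat f-f\|_2^2,\tag{2}$$
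and its local risk at $x_0$ is $E(\hat f(x_0)-f(x_0))^2$.

Many de-noising methods transform the data linearly, treat each coefficient on its own, and transform back. With $Y(a)=\int a\,dY$, such a method has the form
$$\hat f=\sum_{m=1}^M g_m\big(Y(a_m)\big)\,b_m.\tag{3}$$
VisuShrink (Donoho and Johnstone (1994)) and translation-invariant de-noising (Coifman and Donoho (1995)) are examples. So is every network with one hidden layer that maps the data to an estimate.

VisuShrink misses the minimax rate by a logarithmic factor. Hall, Kerkyacharian and Picard (1999) removed this factor by thresholding coefficients in blocks. Cai (1999) showed that blocks of length $L=(\log n)^p$ lose a power of $(\log n)/L$ globally if $p<1$, and lose local adaptivity if $p>1$. He proved that $L=\log n$, with thresholding constant $4.5052$, is adaptive in both senses. Cai (2008) then proved that no rule which treats orthonormal wavelet coefficients separately is rate adaptive; see also Cai (2012). Blockwise rules, in contrast, can even attain the minimax constant of Pinsker (1980) adaptively (Efromovich and Pinsker (1984)).

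These lower bounds are tied to the basis. Shrinkage is often carried out in redundant systems (Elad (2006), Haltmeier and Munk (2014)), sometimes with scalar functions optimized for the system (Raphan and Simoncelli (2008)). We know of no earlier result that decides whether the logarithmic penalty is a defect of the form (3) or only of the transforms and scalar functions in use.

We answer this question over Sobolev ellipsoids, for both rates and constants. Section 2 states the two conditions used in the lower bounds: the risk is polynomially bounded, and it is as small at $f=0$ as adaptation to a smoother class requires.

Section 3 treats rates. Redundancy is of no help to ordinary shrinkage in a tight frame. With general scalar functions it does help, and the logarithm of the redundancy plays the part of the block length in Cai's bound.

Sections 4 and 5 contain the main result. With polynomial redundancy, an estimator of the form (3) can imitate block thresholding. If it is rate optimal for every radius, there is a smallest thresholding constant that it can imitate, namely $\pi/\arcsin\rho$, where $\rho<1$ measures the redundancy. This constant gives the exact asymptotic risk. When $\rho$ passes one, the risk drops discontinuously to Pinsker's bound. The critical value $\rho=1$ is not settled. Section 6 discusses the scope of the results, and Section 7 gives the proofs.

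The closest work outside statistics is on depth separation. Eldan and Shamir (2016) and Daniely (2017) exhibited functions that are hard to approximate with one hidden layer, and Dogariu and Bruna (2026) gave width lower bounds for approximating score functions. Safran, Eldan and Shamir (2019) approximated radial functions by averages of random ridge functions, an idea that we also use. Those papers bound the error in approximating a given target. Here no target is prescribed, and the bounds on the risk match.

## 2 Term-by-Term Estimation

### 2.1 Function Classes

Fix an orthonormal basis $(\phi_i)_{i\ge1}$ of $L_2[0,1]$. For $\alpha,Q>0$ let
$$\mathcal W(\alpha,Q)=\Big\{f:\sum_i i^{2\alpha}\langle f,\phi_i\rangle^2\le Q\Big\},\qquad R(\hat f;\alpha,Q)=\sup_{f\in\mathcal W(\alpha,Q)}R(\hat f,f).$$
For the trigonometric basis, or a sufficiently regular wavelet basis, these are balls in a periodic Sobolev space. Throughout,
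$$\nu=\nu_\alpha=\frac1{1+2\alpha}.$$
Pinsker's theorem states that the minimax risk over $\mathcal W(\alpha,Q)$ is $(1+o(1))\,\mathcal P(\alpha,Q)\,n^{\nu-1}$, where
$$\mathcal P(\alpha,Q)=\big((1+2\alpha)Q\big)^{\nu}\Big(\frac{\alpha}{1+\alpha}\Big)^{1-\nu}.\tag{4}$$
If $\alpha$ and $Q$ are known, it is attained by a linear rule with $O(n^\nu)$ terms.

We measure coefficients in units of the noise. Thus $\theta_i=\sqrt n\langle f,\phi_i\rangle$ and $y_i=\sqrt n\,Y(\phi_i)=\theta_i+z_i$, with $z_i$ independent $N(0,1)$.

### 2.2 Estimators

A *term-by-term estimator with $M$ terms* is an estimator (3) in which $a_m,b_m\in L_2[0,1]$ and the $g_m$ are Borel functions of at most exponential growth. All of these are nonrandom and may depend on $n$. No bound is placed on the norms of $a_m$ and $b_m$, or on the growth constants of $g_m$. Likewise, a map $F:\mathbb R^L\to\mathbb R^L$ has $K$ terms if $F(y)=\sum_{k\le K}g_k(\langle a_k,y\rangle)b_k$.

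Adaptation to a smoother class enters the lower bounds only through the condition
$$R(\hat f_n,0)\le n^{\kappa-1+o(1)},\tag{5}$$
where $0\le\kappa<1$. An estimator that attains the minimax rate over $\mathcal W(\beta,Q)$, even up to logarithms, satisfies (5) with $\kappa=\nu_\beta$. If it does so for all large $\beta$, then (5) holds with $\kappa=0$.

We call $\hat f_n$ *stable* if, for some constant $C$ and all large $n$,
$$R(\hat f_n,f)\le n^{C}(1+\|f\|_2^2)\quad\text{for all }f\in L_2[0,1].\tag{6}$$
This condition restricts only the estimator itself. Its individual terms may be arbitrarily large and cancel.

## 3 The Effect of Redundancy on the Rate of Convergence

### 3.1 Ordinary Shrinkage

We say that (3) is an *ordinary shrinkage estimator* if
$$b_m=a_m,\qquad \sum_m\langle a_m,u\rangle^2\le\|u\|_2^2\ \text{ for all }u,\qquad 0\le xg_m(x)\le x^2 .$$
This covers hard, soft, firm and garrote shrinkage, with any fixed thresholds, in any finite tight frame of a subspace. It therefore covers translation-invariant de-noising. Such an estimator is stable whenever the $a_m$ span a space of polynomial dimension.

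**Theorem 1** *Let $\hat f_n$ be a stable ordinary shrinkage estimator, with any number of terms, that satisfies (5) for some $\kappa<\nu_\alpha$. Then for every $Q>0$,*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1-\nu}R(\hat f_n;\alpha,Q)>0 .$$

### 3.2 General Scalar Functions

The answer changes when the scalar functions may amplify coefficients and reverse their signs. For $n^\nu\le M\le n$ put
$$\Delta_n=Mn^{-\nu}\log n,\qquad \ell_n=\frac{\log n}{\log\Delta_n}.\tag{7}$$

**Theorem 2** *Let $M=M_n\le n$.*

(i). *Suppose that $M\ge n^{\nu_\alpha}$. If $\hat f_n$ is a stable term-by-term estimator with at most $M$ terms that satisfies (5) for some $\kappa<\nu_\alpha$, then for every $Q>0$,*
$$\liminf_{n\to\infty}\,(n/\ell_n)^{1-\nu}R(\hat f_n;\alpha,Q)>0 .$$

(ii). *For $M\ge4$ there is a stable term-by-term estimator with at most $M$ terms, depending only on $n$ and $M$, such that*
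$$\limsup_{n\to\infty}\,(n/\ell_n)^{1-\nu}R(\hat f_n;\alpha,Q)<\infty$$
*for every $Q$ and every $\alpha$ for which $M\ge n^{\nu_\alpha}$ eventually. It satisfies (5) with $\kappa=0$. If $f=0$, it vanishes identically with probability tending to one.*

With $M=n$, the estimator in (ii) attains the exact minimax rate for every $\alpha>0$. It has no more terms than VisuShrink, and it also removes pure noise. By (i), a redundancy $M/n^\nu$ of size $n^{o(1)}$ is never enough.

## 4 Imitating Block Thresholding and the Smallest Thresholding Constant

Redundancy allows information to be pooled in the final, linear step. For a scalar function $g$ define
$$\mathcal Tg(w)=\frac{w^{3/2}}{\sqrt{2\pi}}\int_{\mathbb R}xg(x)e^{-wx^2/2}\,dx,\qquad \operatorname{Re}w>0 .$$
If $X\sim N(0,v)$, then $\mathcal Tg(1/v)=E[Xg(X)]/v$. This is the linear gain of Bussgang (1952). For $\xi\sim N(0,I_L)$ and $y\in\mathbb R^L\setminus\{0\}$,
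$$\sqrt L\;E\big[g(\langle\xi,y\rangle/\sqrt L)\,\xi\big]=\mathcal Tg\big(L/\|y\|^2\big)\,y.\tag{8}$$
If $\mathcal Tg$ is close to the indicator of $(0,1/\lambda)$, the right side is close to the block thresholding rule $y\,I(\|y\|^2>\lambda L)$. A term-by-term rule has to replace the expectation by a finite sum, and this limits how small $\lambda$ can be.

For $0<\rho\le1$ let
$$\lambda_\rho=\frac{\pi}{\arcsin\rho}\in[2,\infty),$$
and define
$$\mathcal C(\alpha,Q,\rho)=\begin{cases}\big((1+2\alpha)Q\big)^\nu(\lambda_\rho-1)^{1-\nu},&0<\rho\le1,\\[2pt] \mathcal P(\alpha,Q),&1<\rho\le\infty.\end{cases}\tag{9}$$
Given a budget of $n^\mu$ terms and the exponent $\kappa$ in (5), put
$$\rho_\alpha=\frac{\mu-\nu_\alpha}{\nu_\alpha-\kappa}\in(0,\infty]\qquad\text{for }\kappa\le\nu_\alpha<\mu .\tag{10}$$

**Theorem 3** *Suppose that $\kappa<\nu_\alpha<\mu$ and $\rho_\alpha<1$. Let $\hat f_n$ be a stable term-by-term estimator with at most $n^\mu$ terms that satisfies (5). Assume that $R(\hat f_n;\alpha,Q')\le n^{\nu-1+o(1)}$ for every $Q'>0$. Then for every $Q>0$,*
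$$\liminf_{n\to\infty}n^{1-\nu}R(\hat f_n;\alpha,Q)\ge\mathcal C(\alpha,Q,\rho_\alpha).$$

The proof uses a rank inequality to reduce an arbitrary estimator to a single scalar function. The transform of that function is then bounded by the solution of an obstacle problem in the complex plane, whose contact set ends at $1/\lambda_\rho$.

Every thresholding constant above $\lambda_\rho$ can be imitated. For $\tau\ge0$ let
$$\omega_\rho(\tau)=\min(\tau,\lambda_\rho-1)\ \text{ if }\rho\le1,\qquad \omega_\rho(\tau)=\frac{\tau}{1+\tau}\ \text{ if }\rho>1 .$$
Note that $\omega_\rho(\tau)\le\tau$ and that $\omega_\rho$ is nonincreasing in $\rho$.

**Proposition 1** *Fix $r,s,\epsilon>0$ and put $\rho=r/s$. There are constants $A_0,\zeta>0$ and $1<\lambda_-<\lambda_+$ with the following property. Let $A\ge A_0$ be fixed, let $n$ be large, and let $L$ be an integer in $[A\log n,2A\log n]$. Then there is a map $F:\mathbb R^L\to\mathbb R^L$ with at most $n^r$ terms such that*
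$$\sup_y\|F(y)-\gamma(y)y\|\le n^{-\zeta},\tag{11}$$
*where $0\le\gamma\le1$, $\gamma(y)=0$ for $\|y\|^2\le\lambda_-L$, and $\gamma(y)=1$ for $\|y\|^2\ge\lambda_+L$. Moreover, for $y\sim N(\theta,I_L)$,*
$$E\|F(y)\|^2\le n^{-s}\quad\text{if }\|\theta\|\le1,\tag{12}$$
$$E\|F(y)-\theta\|^2\le(1+\epsilon)L\,\omega_\rho(\|\theta\|^2/L)+n^{-s}\quad\text{for all }\theta.\tag{13}$$
*If $\rho\le1$, one can take $\lambda_\rho<\lambda_-<\lambda_+<\lambda_\rho+\epsilon$.*

## 5 An Optimal Term-by-Term Estimator

### 5.1 The Estimator

Fix $\mu>0$, $0\le\kappa<1$ and an integer $J\ge2$. Put $h=\mu/J$ and
$$r_l=\mu-lh,\qquad s_l=(lh-\kappa)_++h,\qquad l=1,\dots,J-1 .$$
Let $F_l$ be the map given by Proposition 1 for $(r,s,\epsilon)=(r_l,s_l,1/J)$. We use the same $A$ for all $l$, and the same $L$, chosen to be a power of two. The estimator $\hat f_{n,J}$ is obtained as follows.

1. Divide the indices $1,2,\dots$ into consecutive blocks of length $L$.
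2. A block has *type $l$* if its last index lies in $(n^{(l-1)h},n^{lh}]$. On a block $B$ of type $l\le J-1$, set $\hat\theta_B=F_l(y_B)$. On all later blocks, set $\hat\theta_B=0$.
3. Put $\hat f_{n,J}=n^{-1/2}\sum_i\hat\theta_i\phi_i$.

There are at most $n^{lh}/L$ blocks of type $l$. Hence $\hat f_{n,J}$ has at most $Jn^\mu/L\le n^\mu$ terms for large $n$. We write $\hat f_n^*=\hat f_{n,J_n}$, where $J_n\to\infty$ slowly, as specified in Section 7.5.

### 5.2 Global Adaptivity

**Theorem 4** *The estimator $\hat f_n^*$ depends only on $n,\mu,\kappa$. It is stable, has at most $n^\mu$ terms for large $n$, and satisfies $R(\hat f_n^*,0)=o(n^{\kappa-1})$. For every $Q>0$ and every $\alpha>0$ with $\kappa\le\nu_\alpha<\mu$,*
$$\limsup_{n\to\infty}n^{1-\nu}R(\hat f_n^*;\alpha,Q)\le\mathcal C(\alpha,Q,\rho_\alpha).\tag{14}$$
*If $\rho_\alpha\ne1$, the limit exists and equality holds.*

Thus one estimator attains the bound of Theorem 3 wherever $\rho_\alpha<1$, and Pinsker's bound wherever $\rho_\alpha>1$. For $\kappa=0$ the transition is at $\mu=2\nu_\alpha$. On the scale of exponents, sharp adaptation therefore needs the square of the number of terms that suffice when the smoothness is known.

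Taking $\mu=1$ and $\kappa=0$ gives $\rho_\alpha=2\alpha$ and the following consequence.

**Corollary 1** *Consider the stable term-by-term estimators with at most $n$ terms that attain the minimax rate over every $\mathcal W(\alpha,Q)$. The smallest asymptotic constant among them is $\mathcal P(\alpha,Q)$ if $\alpha>1/2$, and is*
$$\big((1+2\alpha)Q\big)^{\nu}\Big(\frac{\pi}{\arcsin 2\alpha}-1\Big)^{1-\nu}$$
*if $\alpha<1/2$. One estimator attains all these constants.*

For example, at $\alpha=1/4$ the optimal thresholding constant is $6$, and the risk is $25^{1/3}\approx2.92$ times Pinsker's bound. As $\alpha\uparrow1/2$ the ratio tends to $\sqrt3$.

### 5.3 Local Adaptivity

Now let $(\phi_i)$ be a periodized orthonormal wavelet basis, with $\phi_1=1$ and $\phi_{2^j+k}=\psi_{jk}$ for $1\le k\le2^j$. Assume that the scaling function and the wavelet are bounded and compactly supported, and that the wavelet has $D$ vanishing moments.

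For $x_0\in(0,1)$, let $\Lambda^\alpha(Q,x_0,\delta)$ consist of the $f\in L_2[0,1]$ for which some polynomial $q$ of degree less than $\alpha$ satisfies
$$|f(x)-q(x)|\le Q|x-x_0|^\alpha\quad\text{for }|x-x_0|<\delta .$$
The adaptive rate for estimating $f(x_0)$ is $(\log n/n)^{1-\nu}$ (Lepski (1990), Brown and Low (1996)).

**Theorem 5** *Let $\epsilon>0$, and let $\mathcal A$ be a nonempty compact set of $\alpha>0$ with $\kappa\le\nu_\alpha<\mu$ and $\rho_\alpha\ne1$. For a sufficiently large fixed $J$, the following hold.*

(i). *For all $\alpha\in\mathcal A$ and $Q>0$,*
$$\limsup_{n\to\infty} n^{1-\nu}R(\hat f_{n,J};\alpha,Q)\le(1+\epsilon)\,\mathcal C(\alpha,Q,\rho_\alpha).$$

(ii). *For all $\alpha\in[\min\mathcal A,D]$ with $\nu_\alpha\ge\kappa$, and all $Q,x_0,\delta$,*
$$\sup_{f\in\Lambda^\alpha(Q,x_0,\delta)}E\big(\hat f_{n,J}(x_0)-f(x_0)\big)^2=O\big((\log n/n)^{1-\nu}\big).$$

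## 6 Concluding Remarks

Block rules have two nonlinear stages: they square the coefficients, and then they act on a sum of squares. Our results give the price of doing without the second stage. Any polynomial redundancy recovers the minimax rate, while the minimax constant is recovered for $\rho_\alpha>1$ and lost for $\rho_\alpha<1$. There is no conflict with Cai (2008), because information is still pooled, through cancellation in the reconstruction.

The lower bounds use Gaussian priors, and we do not claim them for Hölder balls. At $\rho_\alpha=1$ we have the upper bound (14) but no matching lower bound. The constructions are asymptotic and use large oscillating scalar functions, so we make no claim about their numerical performance.

## 7 Proofs

### 7.1 Preparatory Results

We prove Theorems 1 to 5 in order, and Proposition 1 last. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $n$ is always taken large.

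The lower bounds use the prior under which $\theta_1,\dots,\theta_N$ are independent $N(0,v-1)$ and all other coefficients vanish. Let $\mathcal B(N,v)$ be $n$ times the Bayes risk of $\hat f_n$. Under this prior $y=(y_1,\dots,y_N)\sim N(0,vI_N)$. We write $E_v$ for expectation under this law, and also for expectation over a scalar $X\sim N(0,v)$.

Let $F(y)$ be the conditional expectation, given $y$, of the first $N$ coefficients of $\sqrt n\hat f_n$. The same $F$ serves for all $f$ in the span of $\phi_1,\dots,\phi_N$. Put
$$\Phi(1/v)=\frac{E_v\langle F(y),y\rangle}{Nv}.$$
Jensen's inequality gives $\mathcal B(N,v)\ge E\|F(y)-\theta\|^2$. Since $E(\theta\mid y)=(1-1/v)y$, expanding the square yields
$$\mathcal B(N,v)\ge N(v-1)\big(1-2\Phi(1/v)\big).\tag{15}$$
For $v\ge1$ we also have
$$E_v\|F\|^2\le2\mathcal B(N,v)+2N(v-1),\qquad E_1\|F\|^2\le nR(\hat f_n,0),\qquad \Phi(1/v)^2\le \frac{E_v\|F\|^2}{N}.\tag{16}$$

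We shall use two elementary facts. For $v\ge1$, the $N(0,v)$ density is at most $e^{T^2/2}$ times the $N(0,1)$ density on $[-T,T]$. Also, since $E_1[X^2e^{X^2/4}]<3$,
$$E_v[X^2;|X|>T]\le3v\,e^{-T^2/(4v)}.\tag{17}$$

**Lemma 1** *Let $\hat f_n$ be stable and fix $\epsilon>0$. Uniformly over $N\ge n^\epsilon$ and $v\ge1$ with $(1+\epsilon)(v-1)\sum_{i\le N}i^{2\alpha}\le Qn$,*
$$\mathcal B(N,v)\le nR(\hat f_n;\alpha,Q)+o(1).$$

*Proof:* The weights $(i/N)^{2\alpha}$ are at most one and sum to at least $\nu N$. By Bernstein's inequality for weighted $\chi^2$ variables, the prior probability that $f\notin\mathcal W(\alpha,Q)$ is at most $e^{-cN}$. The prior also satisfies $E\|f\|_2^4\le3Q^2$. By (6) and the Cauchy–Schwarz inequality, this event contributes at most $n^Ce^{-cN/2}=o(1)$. ∎

The next lemma is the basis of the general lower bounds. It uses the trace and rank argument familiar from the Welch (1974) bound.

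**Lemma 2** *If $\hat f_n$ has at most $M$ terms, there is an odd function $\bar g$ of at most exponential growth such that $\Phi=\mathcal T\bar g$ and*
$$E_v\,\bar g(X)^2\le\frac M{N^2}\,E_v\|F\|^2\quad\text{for all }v>0.$$

*Proof:* Each $Y(a_m)$ is a linear function of $y$ plus a centered normal variable independent of $y$. Integrating out the latter gives
$$F(y)=\sum_{m\le M}\tilde g_m(\langle u_m,y\rangle)\tilde b_m,$$
where the $u_m\in\mathbb R^N$ are unit vectors, $\tilde b_m\in\mathbb R^N$, and the $\tilde g_m$ have at most exponential growth. Let $\bar g$ be the odd part of $N^{-1}\sum_m\langle u_m,\tilde b_m\rangle\tilde g_m$. Then
$$E_v\langle F(y),y\rangle=\sum_m\langle u_m,\tilde b_m\rangle E_v[X\tilde g_m(X)]=NE_v[X\bar g(X)],$$
so $\Phi=\mathcal T\bar g$.

Fix $v$, and let $c_{mk}$ be the coefficients of $\tilde g_m$ in the orthonormal Hermite basis of $N(0,v)$. Mehler's formula gives
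$$E_v\|F\|^2=\sum_{k\ge0}\sum_{m,m'}c_{mk}c_{m'k}\langle\tilde b_m,\tilde b_{m'}\rangle\langle u_m,u_{m'}\rangle^k=\sum_{k\ge0}\Big\|\sum_mc_{mk}\,\tilde b_m\otimes u_m^{\otimes k}\Big\|^2 .$$
For $k=2j+1$, arrange the last tensor as the square matrix
$$\mathbf T_k=\sum_mc_{mk}\,(\tilde b_m\otimes u_m^{\otimes j})(u_m^{\otimes(j+1)})^{\top}.$$
Its rank is at most $M$, so $(\operatorname{tr}\mathbf T_k)^2\le M\|\mathbf T_k\|_{\rm HS}^2$. Its trace is $\sum_mc_{mk}\langle u_m,\tilde b_m\rangle$, which is $N$ times the $k$th Hermite coefficient of $\bar g$. Summing over odd $k$ proves the lemma. ∎

The upper bounds use signed mixtures of the functions
$$g_t(x)=\operatorname{sgn}(x)\,(x^2-2t)_+^{1/2},\qquad t\ge0 .$$
The substitution $u=x^2/2$ shows that $\mathcal Tg_t(w)=e^{-wt}$. Let $\mathsf m$ be a signed measure on $[0,\infty)$ of total mass one, and suppose that $V(\mathsf m)=\int(1+\sqrt t)\,|\mathsf m|(dt)$ is finite. Put
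$$g=\int g_t\,\mathsf m(dt),\qquad G(w)=\mathcal Tg(w)=\int e^{-wt}\,\mathsf m(dt).$$
For independent $\xi_1,\dots,\xi_K\sim N(0,I_L)$ define
$$S=\frac1K\sum_k\xi_k\xi_k^\top,\qquad F^0_{\mathsf m}(y)=\frac{\sqrt L}K\sum_kg\big(\langle\xi_k,y\rangle/\sqrt L\big)\xi_k,\qquad F_{\mathsf m}=S^{-1}F^0_{\mathsf m}.$$
The map $F_{\mathsf m}$ has $K$ terms and vanishes at zero. The following sampling argument is in the manner of Barron (1992).

**Lemma 3** *There is an absolute constant $C$ such that, if $K\ge CL^2$, then with probability at least $3/4$ we have $\|S^{-1}\|\le2$ and*
$$\sup_{y\ne0}\big\|F_{\mathsf m}(y)-G(L/\|y\|^2)\,y\big\|\le CL^{3/2}K^{-1/2}V(\mathsf m).$$

*Proof:* Let
$$\mathcal D=\sup_H\Big\|K^{-1}\sum_k\xi_kI(\xi_k\in H)-E\,\xi I(\xi\in H)\Big\|,$$
where $H$ ranges over half-spaces. These form a VC class of dimension $L+1$. The maximal inequality for VC classes with a square integrable envelope bounds the expected squared supremum of each coordinate by $CL/K$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). Hence $E\mathcal D^2\le CL^2/K$. Also $E\|S-I\|_{\rm HS}^2=L(L+1)/K$. So with probability at least $3/4$, both $\mathcal D$ and $\|S-I\|$ are at most $CL/\sqrt K$. This is at most $1/2$ if $K/L^2$ is large enough.

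The function $x-g_t(x)$ is continuous, vanishes at $\pm\infty$, is bounded by $\sqrt{2t}$, and has total variation $4\sqrt{2t}$. It is therefore an integral of indicators of half-lines against a measure of variation $4\sqrt{2t}$.

Now $Sy-F^0_{\mathsf m}(y)$ is the sample mean of $\sqrt L\,(x-g(x))\,\xi$ at $x=\langle\xi,y\rangle/\sqrt L$. By (8) its expectation is $(1-G(L/\|y\|^2))y$, which has norm at most $\sqrt{2L}\,V(\mathsf m)$. By the preceding paragraph, it differs from its expectation by at most $4\sqrt{2L}\,V(\mathsf m)\mathcal D$. Multiplying by $S^{-1}$ and using $\|S^{-1}-I\|\le2\|S-I\|$ gives the result. ∎

The last lemma of this section solves the obstacle problem.

**Lemma 4** *Let $0<\rho<1$ and $w_*=1/\lambda_\rho$. There is a subharmonic function $u_\rho$ on $\operatorname{Re}w>0$, invariant under conjugation and Lipschitz on each half-plane $\operatorname{Re}w\ge\sigma>0$, with the following properties.*

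(a). *It is harmonic in $\Omega=\{0<\operatorname{Re}w<1/2\}\setminus(0,w_*]$.*

(b). *$(\rho-1)/2\le u_\rho\le\rho/2$. The lower value is taken on $\operatorname{Re}w\ge1/2$, and the upper value is the limit at every point $iy$ with $y\ne0$.*

(c). *$u_\rho=0$ on $(0,w_*]$ and $u_\rho<0$ on $(w_*,\infty)$.*

*Proof:* On the half-strip $0<\operatorname{Re}w<1/2$, $\operatorname{Im}w>0$, the function $\sin\pi w$ takes values in the open first quadrant. So does the principal square root
$$q(w)=\big(1-\rho^2/\sin^2\pi w\big)^{1/2}.$$
It extends continuously to the boundary, except at $0$, and is bounded outside each neighborhood of $0$. Since $\sin\pi w_*=\rho$, it is purely imaginary on $(0,w_*]$. It is positive on $(w_*,1/2]$ and on both vertical sides. Define
$$u(w)=-\operatorname{Re}\int_{w_*}^wq(z)\,dz .$$
With $w=x+iy$ we have $u_x=-\operatorname{Re}q\le0$ and $u_y=\operatorname{Im}q\ge0$. Thus $u$ is zero on $(0,w_*]$, negative on $(w_*,1/2]$, and constant on each vertical side.

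Near zero, $q(w)=i\rho/(\pi w)+O(|w|)$, so $u(w)=(\rho/\pi)\arg w+o(1)$. The value on the left side is therefore $\rho/2$. Since $q\to1$ uniformly as $y\to\infty$, the value on the right side is $(\rho-1)/2$. The bounds in (b) follow from $u_x\le0$.

Extend $u$ by conjugation, and by the constant $(\rho-1)/2$ for $\operatorname{Re}w\ge1/2$. The reflection principle gives harmonicity across $(w_*,1/2)$. The distributional Laplacian of $u$ has linear density $2\operatorname{Im}q\ge0$ on $(0,w_*]$ and linear density $|q|$ on $\operatorname{Re}w=1/2$, and it vanishes elsewhere. Hence $u$ is subharmonic. ∎

### 7.2 Proof of Theorem 1

Put
$$s=\nu-\kappa,\qquad T^2=(s/2)\log n,\qquad v=T^2/16,\qquad N=\lfloor(Qn/(2v))^\nu\rfloor .$$
Let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_N$, and discard any terms with $a_m=0$. Under the prior, $X_m=\sqrt n\,Y(a_m)/\|a_m\|$ is centered normal with variance $v_m\in[1,v]$. Its covariance with $\sqrt n\,Y(\Pi a_m)$ is $v\|\Pi a_m\|^2/\|a_m\|$.

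Write $\sqrt n\,g_m(Y(a_m))=\|a_m\|\tilde g_m(X_m)$, so that $0\le x\tilde g_m(x)\le x^2$. Then
$$\Phi(1/v)=\frac1N\sum_m\|\Pi a_m\|^2\,\mathcal T\tilde g_m(1/v_m),\qquad \Phi(1)=\frac1N\sum_m\|\Pi a_m\|^2\,\mathcal T\tilde g_m(1).$$
Splitting the integral at $|x|=T$ and using (17) gives
$$\mathcal T\tilde g_m(1/v_m)\le e^{T^2/2}\,\mathcal T\tilde g_m(1)+3e^{-4}.$$
The frame inequality gives $\sum_m\|\Pi a_m\|^2\le N$. By (5) and (16), $\Phi(1)\le n^{-s/2+o(1)}$. Hence
$$\Phi(1/v)\le n^{-s/4+o(1)}+3e^{-4}\le1/4 .$$
By (15), $\mathcal B(N,v)\ge N(v-1)/2\ge cn^\nu(\log n)^{1-\nu}$. Lemma 1 completes the proof. ∎

### 7.3 Proof of Theorem 2

*Part (i).* Put $s=\nu-\kappa$ and $\epsilon=s/32$. For those $n$ with $\epsilon\ell_n\le1$, the bound follows from Pinsker's theorem. For the others, $\log n\le\Delta_n<n^\epsilon$. Take
$$v=2\epsilon\ell_n\in[2,\log n],\qquad N=\lfloor(Qn/(2v))^\nu\rfloor,\qquad T^2=(s/2)\log n .$$
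Then $M/N\le C\Delta_n$ and $T^2/(4v)=2\log\Delta_n$.

Suppose that $\mathcal B(N,v)\le N(v-1)/2$. Then (15) gives $\Phi(1/v)\ge1/4$, while (5), (16) and Lemma 2 give
$$E_v\bar g^2\le C\Delta_nv,\qquad E_1\bar g^2\le n^{\epsilon-s+o(1)}\le n^{-s/2}.$$
Apply the Cauchy–Schwarz inequality separately on $|X|\le T$ and $|X|>T$. Using (17), we get
$$\Phi(1/v)=\frac{E_v[X\bar g(X)]}v\le\big(e^{T^2/2}n^{-s/2}\big)^{1/2}+\big(C\Delta_ne^{-T^2/(4v)}\big)^{1/2}\le n^{-s/8}+C\Delta_n^{-1/2}.$$
This tends to zero, a contradiction. Therefore $\mathcal B(N,v)>N(v-1)/2\ge cn^\nu\ell_n^{1-\nu}$, and Lemma 1 applies.

*Part (ii).* We first construct, for an absolute constant $C_0\ge2$ and each $L$, a map $H_L$ on $\mathbb R^L$ with at most $C_0^L$ terms such that
$$H_L(y)=0\ \text{ for }\|y\|\le1,\qquad \sup_y\|H_L(y)-y\|\le C_0.\tag{18}$$
For $L=1$ use soft thresholding, which has one term. For $L\ge2$ take
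$$G(w)=P\{\mathrm{Bin}(2L,e^{-w})\ge L\}.$$
This is the Laplace transform of a signed measure $\mathsf m$ on $\{L,\dots,2L\}$, with mass one and variation at most $9^L$. The corresponding $g$ vanishes for $x^2\le2L$. Markov's inequality gives $0\le1-G(w)\le\min(1,2w)$, and so $(1-G(L/\|y\|^2))\|y\|\le\sqrt{2L}$.

Take $K=C_1^L$ with $C_1$ a large integer. By Lemma 3, $\sup_y\|F_{\mathsf m}(y)-y\|\le3\sqrt L$ with probability at least $3/4$. A union bound gives $\max_k\|\xi_k\|^2\le C_2L$ with probability at least $1/2$, for an absolute $C_2$. Fix a realization with both properties. Then $F_{\mathsf m}(y)=0$ for $\|y\|\le b=(2L/C_2)^{1/2}$, and $H_L(y)=F_{\mathsf m}(by)/b$ satisfies (18).

Now let $T^2=64\log n$ and $L\le\log n$, and put $\hat\theta=TH_L(y/T)$. We always have $\|\hat\theta-\theta\|\le C_0T+\|z\|$. If $\|\theta\|\le T/2$, then $\|\hat\theta\|\le C\|z\|I(\|z\|>T/2)$. Moreover,
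$$E[\|z\|^2;\|z\|>T/2]\le e^{-T^2/16}E\big[\|z\|^2e^{\|z\|^2/4}\big]=2L\,2^{L/2}n^{-4}\le n^{-3}.$$
It follows that
$$E\|\hat\theta-\theta\|^2\le C\min(\|\theta\|^2,\log n)+Cn^{-3},\tag{19}$$
and that $P(\hat\theta\ne0)\le n^{-3}$ when $\theta=0$.

Put $j_*=\lfloor\log_2M\rfloor-2$. For $0\le j\le j_*$, divide the indices $2^j\le i<2^{j+1}$ into blocks of length $L_j$, the largest power of two not exceeding
$$\max\Big\{1,\ \min\Big(2^j,\frac{j_*-j}{2\log_2C_0}\Big)\Big\}.$$
Then $L_j\le\log n$. Apply the rule above to each block, and estimate all later coefficients by zero. The number of terms is at most $\sum_{j\le j_*}2^j2^{(j_*-j)/2}\le M$. There are at most $n$ blocks, so stability and the assertions for $f=0$ follow from the preceding paragraph.

Let $j_1=\lfloor\nu\log_2(n/\ell_n)\rfloor-3$. Since $\ell_n\ge1/2$, we have $j_1\le j_*$, and $2^{j_*-j_1}\asymp Mn^{-\nu}\ell_n^\nu$. We claim that
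$$1+j_*-j_1\ge c\log\Delta_n .$$
If $Mn^{-\nu}\ge\log n$, this holds because $Mn^{-\nu}\ge\Delta_n^{1/2}$. Otherwise it holds because $\Delta_n\le(\log n)^2$ and $\ell_n\ge\log n/(2\log\log n)$.

Hence $1/L_j\le C(2^{-j}+1/\log\Delta_n)$ for $j\le j_1$. Use the bound $\log n$ in (19) on these levels and the bound $\|\theta\|^2$ on the others. This gives
$$nR(\hat f_n;\alpha,Q)\le C\big((\log n)^2+2^{j_1}\ell_n+n2^{-2\alpha j_1}\big)\le Cn^\nu\ell_n^{1-\nu}.\qquad∎$$

### 7.4 Proof of Theorem 3

Put $r=\mu-\nu$, $s=\nu-\kappa$, $\rho=r/s$ and $w_*=1/\lambda_\rho$. Fix $v_0\in(2,\lambda_\rho)$, $0<\eta<1/v_0-w_*$ and a small $\epsilon>0$. Take
$$N=\Big\lfloor\Big(\frac{(1+2\alpha)Qn}{(1+2\epsilon)(v_0-1)}\Big)^\nu\Big\rfloor .$$
Apply Lemma 1 with a sufficiently large fixed radius $Q'$. It gives $\mathcal B(N,v)\le n^{\nu+o(1)}$ uniformly in $1\le v\le1/\eta$. By (5), (16) and Lemma 2,
$$\sup_{\eta\le w\le1}|\Phi(w)|\le n^{o(1)},\qquad E_{1/\eta}\,\bar g^2\le n^{r+o(1)},\qquad E_1\bar g^2\le n^{r-s+o(1)}.\tag{20}$$

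The function
$$\Psi(w)=w^{-3/2}\,\mathcal T\bar g(w)=\frac1{\sqrt{2\pi}}\int x\bar g(x)e^{-wx^2/2}\,dx$$
is analytic for $\operatorname{Re}w>0$. The Cauchy–Schwarz inequality and (20) give, uniformly,
$$|\Psi(w)|\le\begin{cases}n^{r/2+o(1)},&\operatorname{Re}w\ge\eta,\\ n^{(r-s)/2+o(1)},&\operatorname{Re}w\ge1/2+\eta,\\ n^{o(1)},&w\in[\eta,1].\end{cases}$$

Consider, on the slit strip $\Omega$ of Lemma 4, the function
$$\frac{\log|\Psi(w+\eta)|}{\log n}-s\,u_\rho(w).$$
It is subharmonic and bounded above. The boundary values of $su_\rho$ on the left side, the right side and the slit are $r/2$, $(r-s)/2$ and $0$. So the upper limits of this function are at most $o(1)$, uniformly over all boundary points other than $0$ and $\infty$.

For subharmonic functions that are bounded above, the maximum principle on $\Omega$ permits finitely many exceptional boundary points (Ransford (1995), Section 3.6). Therefore
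$$|\Psi(w+\eta)|\le n^{su_\rho(w)+o(1)},\qquad w\in\Omega .$$
At $w=1/v_0-\eta\in(w_*,1/2)$ we have $u_\rho(w)<0$. Hence $\Phi(1/v_0)\to0$.

By (15) and Lemma 1, now with radius $Q$,
$$nR(\hat f_n;\alpha,Q)\ge(1-o(1))N(v_0-1).$$
Divide by $n^\nu$ and let $n\to\infty$. Then let $\epsilon\downarrow0$ and $v_0\uparrow\lambda_\rho$. ∎

### 7.5 Proof of Theorem 4

First keep $J$ fixed. The remainders in (13) sum to at most $\sum_ln^{lh-s_l}\le Jn^{\kappa-h}$. Since $\omega_\rho(\tau)\le\tau$,
$$R(\hat f_{n,J},f)\le2\|f\|_2^2+Jn^{\kappa-h-1}.\tag{21}$$

Suppose that $\kappa\le\nu\le\mu-3h$ and $f\in\mathcal W(\alpha,Q)$. We bound $nR(\hat f_{n,J},f)$ by summing (13) over the blocks. The remainders contribute $o(n^\nu)$. Blocks that end before $n^\nu/\log n$ contribute $O(n^\nu/\log n)$, because each $\omega_\rho$ is bounded. Blocks that end after $n^\nu\log n$ contribute at most $Cn(n^\nu\log n)^{-2\alpha}=o(n^\nu)$.

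Every remaining block has a type $l$ with $lh\le\nu+2h$. For these blocks,
$$\frac{r_l}{s_l}\ge\rho':=\frac{\mu-\nu-2h}{\nu-\kappa+3h}.$$
For $i$ in such a block $B$, put $\tau_i=\|\theta_B\|^2/L$. The weights $i^{2\alpha}$ vary by a factor $1+o(1)$ within $B$. So these blocks contribute at most $(1+1/J)\sum_i\omega_{\rho'}(\tau_i)$, where $\sum_ii^{2\alpha}\tau_i\le(1+o(1))Qn$.

We maximize $\sum_i\omega_{\rho'}(\tau_i)$ over all nonnegative sequences that obey this constraint. If $\rho'\le1$, the maximizer sets $\tau_i=\lambda_{\rho'}-1$ for $i=1,2,\dots$ until the constraint is reached. This happens at
$$i\sim\big((1+2\alpha)Qn/(\lambda_{\rho'}-1)\big)^\nu .$$
If $\rho'>1$, the maximizer is Pinsker's sequence $\tau_i=((b/i)^\alpha-1)_+$. Here $b^{1+2\alpha}\sim(1+\alpha)(1+2\alpha)Qn/\alpha$, and the maximum is asymptotic to $b\alpha/(1+\alpha)$. In both cases,
$$n^{1-\nu}R(\hat f_{n,J};\alpha,Q)\le(1+1/J+o(1))\,\mathcal C(\alpha,Q,\rho').\tag{22}$$
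All error terms are uniform over $\alpha,Q\in[1/J,J]$ with $\kappa\le\nu_\alpha\le\mu-3h$.

Choose increasing integers $n_J$ such that, for $n\ge n_J$, the estimator $\hat f_{n,J}$ is defined, has at most $n^\mu$ terms and satisfies (21), and both $Jn^{-h}$ and the uniform $o(1)$ in (22) are at most $1/J$. Set $J_n=J$ for $n_J\le n<n_{J+1}$.

Stability and the bound at zero follow from (21). As $J\to\infty$ we have $\rho'\uparrow\rho_\alpha$, and $\mathcal C$ is left-continuous in $\rho$. This proves (14). Equality follows from Theorem 3 if $\rho_\alpha<1$, and from Pinsker's theorem if $\rho_\alpha>1$. ∎

### 7.6 Proof of Theorem 5

The set $\mathcal A$ is compact and avoids $\rho_\alpha=1$. Hence, as $J\to\infty$, the ratio $\mathcal C(\alpha,Q,\rho')/\mathcal C(\alpha,Q,\rho_\alpha)$ tends to one uniformly on $\mathcal A$. The ratio does not depend on $Q$. Part (i) follows from (22), once $J$ is also so large that $\nu_\alpha\le\mu-3h$ for all $\alpha\ge\min\mathcal A$.

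For part (ii), call an index at level $j$ *relevant* if its wavelet does not vanish at $x_0$. There are $O(1)$ relevant indices at each level. Let $e_j$ be the largest value of $(E(\hat\theta_i-\theta_i)^2)^{1/2}$ among them, counting $\phi_1$ with level zero. Since $f$ is continuous at $x_0$, its wavelet series converges there. Minkowski's inequality gives
$$\big(E(\hat f_{n,J}(x_0)-f(x_0))^2\big)^{1/2}\le Cn^{-1/2}\sum_j2^{j/2}e_j.\tag{23}$$

Choose $j_1$ with $2^{j_1}\asymp(n/L)^\nu$. Let $i$ be relevant at a level $j>j_1$, and let $B$ be its block. All wavelets in $B$ are supported within distance $CL2^{-j}=o(1)$ of $x_0$, and they annihilate the polynomial $q$. Direct integration and Bessel's inequality give
$$|\theta_i|\le C\sqrt n\,2^{-j(\alpha+1/2)},\qquad\|\theta_B\|^2\le Cn(L2^{-j})^{1+2\alpha}.$$
We can therefore choose $j_2$ and $j_3$ with $2^{j_2}\asymp L(n/L)^\nu$ and $2^{j_3}\asymp Ln^\nu$ as follows. For $j>j_2$ we have $\|\theta_B\|^2\le(\lambda_--1)L/2$, whatever the type of $B$. For $j>j_3$ we have $\|\theta_B\|\le1$. Every block up to level $j_3$ has a type $l\le J-1$.

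For $j\le j_1$, (11) gives $\|F_l(y)-y\|\le C\sqrt L$, so $e_j\le C\sqrt L$.

For $j_1<j\le j_3$, (11) gives
$$|\hat\theta_i-\theta_i|\le|\theta_i|+\gamma(y_B)|z_i|+n^{-\zeta}.$$
If also $j>j_2$, then $P(\gamma(y_B)\ne0)\le e^{-cL}$. In that case the last two terms have root mean square at most $n^{-c}$.

For $j>j_3$, a block of type $l\le J-1$ satisfies $2^jE\hat\theta_i^2\le n^{lh-s_l}\le n^{\kappa-h}$, by (12). Only $O(\log n)$ levels contain such blocks, and $\hat\theta_i=0$ on all other blocks.

Thus (23) is at most a constant times
$$\Big(\frac{L2^{j_1}}n\Big)^{1/2}+2^{-j_1\alpha}+\Big(\frac{2^{j_2}}n\Big)^{1/2}+n^{-c}\Big(\frac{2^{j_3}}n\Big)^{1/2}+n^{(\kappa-h-1)/2}\log n .$$
Each term is $O((L/n)^{(1-\nu)/2})$, and $L\asymp\log n$. ∎

### 7.7 Proof of Proposition 1

The main step is to construct a scalar function whose transform is nearly a step and is small enough in the complex plane.

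**Lemma 5** *Let $r,s>0$ and $\rho=r/s$. Put $w_*=1/\lambda_\rho$ if $\rho\le1$, and $w_*=1$ otherwise. Fix $0<w_1<w_2<w_*$. There are $\zeta>0$, $\eta\in(0,1/10)$ and, for large $n$, a signed measure $\mathsf m$ of mass one with Laplace transform $G$, such that:*

(a). *$|G(w)-\gamma_0(w)|\le n^{-\zeta}\sqrt w$ for $w>0$, where $0\le\gamma_0\le1$, $\gamma_0=1$ on $(0,w_1]$, and $\gamma_0=0$ on $[w_2,\infty)$;*

(b). *$|G(w)|\le n^{-s}$ for real $w$ with $|1/w-1|\le\eta$;*

(c). *$V(\mathsf m)\le n^{r/2-\zeta}$;*

(d). *$\int e^{-(1/2-\eta)t}\,|\mathsf m|(dt)\le n^{(r-s)/2-\zeta}$.*

*Proof. Step 1: a weight.* Let $w_0=(w_1+w_2)/2$. If $\rho>1$, put $U=0$ and $\sigma=1/20$. If $\rho\le1$, choose $\rho'<\rho$ and $\sigma\in(0,1/10)$ with $w_0+3\sigma<1/\lambda_{\rho'}$, and put $U(w)=s\,u_{\rho'}(w+3\sigma)$.

In both cases $U$ is subharmonic on $\operatorname{Re}w>-3\sigma$, invariant under conjugation, and Lipschitz on $\operatorname{Re}w\ge-2\sigma$. It satisfies $U(w_0)=0$ and $U\le0$ on $[0,\infty)$. For some $\delta>0$,
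$$U\le\frac r2-8\delta\ \text{ everywhere},\qquad U\le\frac{r-s}2-8\delta\ \text{ on }\operatorname{Re}w\ge\frac12-3\sigma.\tag{24}$$

We use the one-point case of the theorem of Ohsawa and Takegoshi (1987), as in Demailly (1992). It states that if $\chi$ is subharmonic on a disc and finite at $z_0$, then some analytic $\Gamma$ satisfies $\Gamma(z_0)=1$ and $\int|\Gamma|^2e^{-\chi}\le Ce^{-\chi(z_0)}$. The constant depends only on the disc.

The map $z=1/(1+w)$ sends the half-plane $\operatorname{Re}w>-3\sigma$ onto a disc. Taking $\chi=U\log n$, we obtain an analytic $\Gamma$ on the half-plane with $\Gamma(w_0)=1$ and
$$\int|\Gamma(w)|^2n^{-U(w)}|1+w|^{-4}\,dA(w)\le C,$$
where $dA$ is area measure. The mean value inequality on discs of radius $1/\log n$ then gives
$$|\Gamma(w)|^2\le C(\log n)^2|1+w|^4n^{U(w)},\qquad\operatorname{Re}w\ge-\sigma.\tag{25}$$

*Step 2: a peak.* Let $d\in(0,1)$ be the infimum of $((w-w_0)/(w+1))^2$ over $[0,\infty)\setminus(w_1,w_2)$. Put $k=\lfloor\delta'\log n\rfloor$, where $\delta'>0$ is so small that $4^k\le n^\delta$ and $((1+w_0)/(1-w_0))^{2k}\le n^{\delta d/3}$. Define
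$$p_0(w)=\frac{\Gamma(w)\overline{\Gamma(\bar w)}}{(1+w)^8}\,\exp\Big\{-\delta\log n\Big(\frac{w-w_0}{w+1}\Big)^2\Big\}\Big(\frac{w-1}{w+1}\Big)^{2k}.$$
This function is analytic, and it is nonnegative on $[0,\infty)$.

By (25) and Cauchy's estimate, $|\Gamma'|\le C(\log n)^2$ within distance $1/\log n$ of $w_0$. Hence $|\Gamma|\ge1/2$ on an interval of length $c(\log n)^{-2}$ around $w_0$. On that interval the other factors of $p_0$ change only by bounded ratios. Therefore
$$\int_0^1p_0\ge c(\log n)^{-2}n^{-\delta d/3}\ge n^{-\delta d/2}.$$

Put $p=p_0/\int_0^1p_0$. Both $|w-w_0|$ and $|w-1|$ are at most $2|w+1|$ on $\operatorname{Re}w\ge-\sigma$. So (25) gives
$$|p(w)|\le|1+w|^{-4}\,n^{U(w)+6\delta},\qquad\operatorname{Re}w\ge-\sigma,\tag{26}$$
and
$$0\le p(w)\le\frac{n^{-\delta d/3}}{(1+w)^4}\Big|\frac{w-1}{w+1}\Big|^{2k},\qquad w\in[0,\infty)\setminus(w_1,w_2).\tag{27}$$

Set $G(w)=\int_w^1p$, so that $G(0)=1$, and let $\gamma_0=G$ on $(w_1,w_2)$. Then (27) gives (a) with $\zeta=\delta d/4$. It also gives (b), if the constant $\eta<\sigma$ is so small that $1/(1+\eta)>w_2$ and $\eta^{2k}\le n^{-s}$.

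*Step 3: inversion.* Put
$$\check p(t)=\frac1{2\pi i}\int_{\operatorname{Re}w=x}e^{wt}p(w)\,dw .$$
By (26) this does not depend on $x\ge-\sigma$. It is real and continuously differentiable. Letting $x\to\infty$ shows that it vanishes for $t\le0$, and its Laplace transform is $p$ by Fourier inversion.

For $-\sigma\le x\le1/2$, let $U_x$ be the supremum of $U$ on the line $\operatorname{Re}w=x$. Then (26) bounds $|\check p(t)|+|\check p'(t)|$ by $Ce^{xt}n^{U_x+6\delta}$. Since $\check p(0)=0$, it follows that
$$|\check p(t)|/t\le Ce^{xt}n^{U_x+6\delta},\qquad t>0.\tag{28}$$

Let $\mathsf m$ have density $\check p(t)/t$ on $(0,\infty)$, and an atom of size $-\int_1^\infty p$ at zero. Its Laplace transform is $\int_w^\infty p-\int_1^\infty p=G(w)$, so its mass is one. By (24) and (26), the atom has absolute value at most $n^{(r-s)/2-2\delta}$. Finally, (24) and (28) give (c) with $x=-\sigma$, and (d) with $x=1/2-3\sigma$. ∎

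We now prove the proposition. Write $\tilde\omega=(1+\epsilon/2)\,\omega_\rho$.

*Choice of the measure.* We choose $\mathsf m$ so that its function $\gamma_0$ satisfies
$$\gamma_0(w)^2+(1-\gamma_0(w))^2\tau\le\tilde\omega(\tau)\qquad\text{for }w=1/(1+\tau),\ \tau\ge0.\tag{29}$$

If $\rho\le1$, take $\lambda_\rho<\lambda_-<\lambda_+<\lambda_\rho+\epsilon/2$. Apply Lemma 5 with $w_1=1/\lambda_+$ and $w_2=1/\lambda_-$. Since $\lambda_->2$, we have $\gamma_0=0$ for $\tau\le1$. The left side of (29) is thus always at most $\tau$, and it equals one for $\tau\ge\lambda_+-1$. Since $1\le\lambda_+-1\le(1+\epsilon/2)(\lambda_\rho-1)$, this proves (29).

If $\rho>1$, take an integer $I\ge12/\epsilon$. Average the measures given by Lemma 5 for
$$w_1=(i-2/3)/I,\qquad w_2=(i-1/3)/I,\qquad i=1,\dots,I .$$
With the smallest $\zeta$ and $\eta$, properties (a) to (d) hold for the average, where now $w_1=1/(3I)$ and $w_2=1-1/(3I)$. Put $\lambda_+=1/w_1$ and $\lambda_-=1/w_2$. For $0<w\le1$,
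$$|\gamma_0(w)-(1-w)|\le\min\{1/I,\,3w,\,3(1-w)\}.$$
The left side of (29) equals $(1-w)+(\gamma_0(w)-(1-w))^2/w$. This is at most $(1+6/I)(1-w)$, which proves (29).

In either case we may assume that $\zeta\le s/2$. Take $K=\lfloor n^r\rfloor$, $F=F_{\mathsf m}$ and $\gamma(y)=\gamma_0(L/\|y\|^2)$, with $\gamma(0)=0$.

*Proof of (11).* On the event of Lemma 3, properties (a) and (c) give
$$\sup_y\|F(y)-\gamma(y)y\|\le CL^{3/2}n^{-\zeta}.$$
This is (11), with $\zeta/2$ in place of $\zeta$.

*Proof of (12).* Let $\mathcal S$ be the set of $y$ for which $v=\|y\|^2/L$ lies in $[1-\eta,1+\eta]$. By (d),
$$|g(x)|\le|x|\cdot|\mathsf m|([0,x^2/2])\le|x|\,e^{(1/2-\eta)x^2/2}\,n^{(r-s)/2-\zeta}.$$
Note that $(1/2-\eta)(1+\eta)<1/2$. For $y\in\mathcal S$ and $Z\sim N(0,1)$, (8) and (b) therefore give
$$E_\xi\|F^0_{\mathsf m}(y)\|^2\le G(1/v)^2\|y\|^2+\frac LK\,E\big[g(\sqrt vZ)^2(Z^2+L-1)\big]\le CL^2n^{-s-2\zeta}.$$
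By Markov's inequality, we can fix $\xi_1,\dots,\xi_K$ in the event of Lemma 3 so that
$$E_{\theta=0}\big[\|F(y)\|^2;y\in\mathcal S\big]\le CL^2n^{-s-2\zeta}.$$

Let $\|\theta\|\le1$. On $\mathcal S$, the likelihood ratio against $\theta=0$ is at most $e^{\sqrt{2L}}=n^{o(1)}$. The complement of $\mathcal S$ has probability at most $e^{-cL}$, where $c$ depends only on $\eta$. Since $\|F(y)\|\le\|y\|+1$, the complement contributes at most $CLe^{-cL/2}$. Taking $A_0=3s/c$, we obtain
$$\sup_{\|\theta\|\le1}E\|F(y)\|^2=o(n^{-s}).\tag{30}$$

*Proof of (13).* Put $\tau=\|\theta\|^2/L$. If $\|\theta\|\le1$, then $L\omega_\rho(\tau)\ge\|\theta\|^2/(1+1/L)$. So (13) follows from (30) and
$$\|F-\theta\|^2\le(1+\epsilon/2)\|\theta\|^2+(1+2/\epsilon)\|F\|^2 .$$

If $\|\theta\|>1$, then $L\omega_\rho(\tau)\ge1/2$. By (11) it is enough to prove that, uniformly in such $\theta$,
$$E\|\gamma(y)y-\theta\|^2\le(1+o(1))L\tilde\omega(\tau).\tag{31}$$
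Convexity gives $\|\gamma y-\theta\|^2\le\gamma\|z\|^2+(1-\gamma)\|\theta\|^2$. There are three cases.

If $\tau\le(\lambda_--1)/2$, then $P(\gamma\ne0)\le e^{-cL}$. The risk is at most $\|\theta\|^2+o(1)$, and (29) gives $\tau\le\tilde\omega(\tau)$.

If $\tau\ge2\lambda_+$, then $\|y\|^2$ has mean $L+\|\theta\|^2$ and variance at most $5\|\theta\|^2$. Chebyshev's inequality gives $P(\gamma\ne1)\le20/\|\theta\|^2$. The risk is at most $L+20$, and (29) gives $1\le\tilde\omega(\tau)$.

In the remaining compact range of $\tau$, we have $\|z\|^2/L\to1$ and $\langle z,\theta\rangle/L\to0$ in probability, uniformly. Put $\hat\tau=\|y\|^2/L-1$, so that $\hat\tau=\tau+o_P(1)$. By (29) and the continuity of $\tilde\omega$,
$$L^{-1}\|\gamma y-\theta\|^2=\gamma^2+(1-\gamma)^2\hat\tau+o_P(1)\le\tilde\omega(\tau)+o_P(1).$$
The left side is at most $\|z\|^2/L+2\lambda_+$, so it is uniformly integrable. This proves (31), and hence the proposition. ∎
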